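# The Price of Few Channels: Order-Optimal Stability of the Modulated Wideband Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mishali and Eldar showed that the modulated wideband converter determines a signal with $N$ unknown bands of width $B$ from samples at rate $2NB$, provided that its sign patterns satisfy a rank condition. We determine how stable this measurement can be when the number of channels is limited. For fixed $N$ and any rate at least $(1+\varepsilon)2NB$, we find the order of the logarithm of the best condition number, uniformly in the number of channels, the sampling rate and the Nyquist rate $f_{\rm NYQ}$. With the channels and the rate fixed, the optimum is $\exp\big(\Theta(\sqrt{\log(f_{\rm NYQ}/B)})\big)$, whereas every design covered by the original theorem loses a power of $f_{\rm NYQ}/B$. The lower bound holds for arbitrary mixing waveforms. It is attained in order by periodic sign waveforms clocked just above the Nyquist rate. We also show that uniqueness alone needs no fast clock: one channel and a square wave of frequency $B/2$ suffice at rate exactly $2NB$.

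## I. Introduction

A wideband receiver often has to acquire a few narrow transmissions without knowing their carriers. The modulated wideband converter (MWC) of Mishali and Eldar [1] does so with $m$ channels, each made of a mixer, a lowpass filter and a slow sampler. Their main theorem gives conditions under which the samples identify the input. These conditions allow the minimal blind rate $2NB$ of [2].

With noise, distinct inputs must also produce well separated samples. The stability argument in [1] uses the restricted isometry property (RIP), and it multiplies both the rate and the number of channels by a factor of order $\log(f_{\rm NYQ}/NB)$. Since channels dominate the hardware cost, [1] also proposes to merge them, possibly into one. This raises a question: what stability is possible with a given number of channels and a given rate?

Our main contribution is an answer to this question. Let $R$ be the total rate, and put

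$$W=\frac{f_{\rm NYQ}}{B},\qquad H=N\log\frac WN,\qquad g=\log\Big(1+\frac{mB}{R}\Big),\qquad \Lambda=\min\Big\{\frac Hm,\sqrt{\frac{Hg}{m}}\Big\}.\tag{1}$$

For $0<\varepsilon\le1$, $R\ge(1+\varepsilon)2NB$ and $W\ge W_0(N,\varepsilon)$, we prove that the best condition number $\kappa^*$ satisfies

$$\frac{\Lambda}{320}-\log5\ \le\ \log\kappa^*\ \le\ \frac{C\sqrt{\log N}}{\varepsilon}\,\Lambda+C_1(N,\varepsilon),\tag{2}$$

where $C$ is an absolute constant. The upper bound uses the architecture of [1] unchanged, except that the sign patterns have a suitably longer period. It holds even for $m=1$, and it assumes no rank condition.

Our second contribution concerns the clock of the mixers. A Nyquist-rate clock is listed in [1] as necessary for uniqueness. We show that it is not, and that it is needed instead for good conditioning.

Section II formulates the problem. Section III states the results and proves the necessary conditions and the uniqueness theorem. Section IV proves the upper bound in (2). Related work is discussed in Section V.

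## II. Formulation and Background

### A. Problem formulation

We write $X(f)=\int x(t)e^{-j2\pi ft}dt$. Logarithms are natural, and null sets are ignored.

*Definition 1:* For even $N\ge2$, the model $\mathcal M$ consists of the real $x\in L_2$ whose spectrum lies in at most $N$ intervals of length at most $B$ inside $[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$.

We assume $W\ge36N$ throughout. Channel $i$ multiplies $x$ by a bounded real function $p_i$, keeps the frequencies in $\mathcal F_s=[-f_s/2,f_s/2]$, and samples at rate $f_s$. Thus $R=mf_s$ and $g=\log(1+B/f_s)$. Let $Y_i$ be the Fourier transform of $p_ix$. We identify the samples with $\Phi x=(Y_i|_{\mathcal F_s})_{i\le m}$. Their energy, divided by $f_s$, is

$$\|\Phi x\|^2=\sum_{i=1}^m\int_{\mathcal F_s}|Y_i(f)|^2df.$$

*Definition 2:* Let $\alpha,\beta$ be the best constants in

$$\alpha\|x-x'\|\le\|\Phi x-\Phi x'\|\le\beta\|x-x'\|,\qquad x,x'\in\mathcal M.$$

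The condition number is $\kappa=\beta/\alpha$, with $\kappa=\infty$ if $\alpha=0$. Its infimum over all converters with $m$ channels and total rate at most $R$ is denoted by $\kappa^*$.

If the samples carry an error of norm at most $\delta$, every model signal that fits them to within $\delta$ is within $2\delta/\alpha$ of the input. Thus $2\kappa$ bounds the amplification of relative error.

### B. Known conditions

A *sign waveform* has period $T_p=1/f_p$ and takes a value $\sigma_{is}\in\{\pm1\}$ on the $s$th of $M$ equal parts of a period. Its clock rate is $Mf_p$. Set

$$M_{\min}=2\Big\lceil\frac{f_{\rm NYQ}}{2f_p}+\frac12\Big\rceil-1=2L_0+1.$$

Theorem 2 of [1] gives blind uniqueness when $f_s\ge f_p\ge B$ with $f_s/f_p$ not too large, $M\ge M_{\min}$, $m\ge2N$, and every $2N$ columns of the Fourier-transformed sign matrix are independent. It gives no estimate of $\kappa$.

## III. Sampling

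### A. Frequency domain analysis

Suppose $p_i$ is $T_p$-periodic with Fourier coefficients $c_{il}$. As in [1],

$$Y_i(f+kf_p)=\sum_l c_{i,k-l}\,X(f+lf_p),\qquad k\in\mathbb Z.\tag{3}$$

Let $f_s=qf_p$ with $q$ odd. On the circle $\mathbb R/\mathbb Z$, let $\Pi$ be the orthogonal projection onto the frequencies $|k|\le(q-1)/2$, and define

$$A\xi=\big(\Pi[\,p_i(T_p\,\cdot)\,\xi\,]\big)_{i\le m},\qquad \xi_f(t)=\sum_lX(f+lf_p)e^{j2\pi lt}.$$

Then (3) and Parseval's identity give

$$\|\Phi x\|^2=\int_{-f_p/2}^{f_p/2}\|A\xi_f\|^2df,\qquad \|x\|^2=\int_{-f_p/2}^{f_p/2}\|\xi_f\|^2df.\tag{4}$$

### B. Choice of parameters

We begin with the limits imposed by the channels, the period and the clock.

*Theorem 1 (Necessary conditions):*

1. Every converter, periodic or not, satisfies $\log(5\kappa)\ge\Lambda/320$.
2. If the waveforms are $T_p$-periodic, then
$$\kappa\ge\frac13\Big(\frac{f_{\rm NYQ}T_p}{6N}\Big)^{N/(4(m+RT_p))}.$$
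3. If the waveforms are constant between consecutive points of $\mathbb Z/f_c$, where $f_c<f_{\rm NYQ}$, then $\kappa\ge f_{\rm NYQ}/(\sqrt2f_s)$.

*Proof:* Choose units with $B=1$, and assume $\kappa<\infty$. We use two standard facts. First, for $n_0>N/2$, the set $\{1,\dots,n_0\}$ has a family $\mathcal T$ of at least $(n_0/2N)^{N/4}$ subsets of size $N/2$ whose pairwise intersections have size less than $N/4$ [3, Lemma 10.12]. Second, a $\delta$-separated set in a ball of radius $\beta$ in $\mathbb R^D$ has at most $(1+2\beta/\delta)^D$ points.

*Part 1.* Take $n_0=\lfloor W/2\rfloor\ge W/3$. Since $W\ge36N$, we have $\log|\mathcal T|\ge H/8$. Put

$$u=\log(5\kappa),\qquad\lambda=\log(3+1/f_s),\qquad r=\lceil\log(4\kappa)/\lambda\rceil.$$

Let $\phi$ be the unit-norm multiple of $\cos^r(\pi f)$ on $[-\frac12,\frac12]$, extended by zero. It has $r$ derivatives in $L_2$. On its support it is a combination of the orthogonal exponentials $e^{j\pi(r-2k)f}$, $0\le k\le r$. Hence $\|\phi^{(r)}\|\le(\pi r)^r$. For $T\in\mathcal T$ define

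$$X_T(f)=N^{-1/2}\sum_{l\in T}\big[\phi(f-l+\tfrac12)+\phi(f+l-\tfrac12)\big].$$

The signals $x_T$ belong to $\mathcal M$, have norm 1, and are at mutual distance at least 1.

The key point is that $t^rx_T(t)$ also belongs to $\mathcal M$. Multiplication by $t$ commutes with mixing, so the outputs for $x_T$ satisfy

$$\Big(\sum_i\int_{\mathcal F_s}|Y_i^{(r)}|^2\Big)^{1/2}=\big\|\Phi\big((2\pi t)^rx_T\big)\big\|\le\beta(\pi r)^r.$$

Divide $\mathcal F_s$ into $J=\lceil9+27f_s\rceil$ intervals of length $\ell=f_s/J$. On each interval, the remainder of the Taylor polynomial of degree $r-1$ has $L_2$ norm at most $\ell^r/r!$ times that of $Y_i^{(r)}$. So $\Phi x_T$ is within

$$\beta(\pi e\ell)^r\le\beta e^{-\lambda r}\le\alpha/4$$

of a fixed space of piecewise polynomials, of real dimension $2mJr$. The projections onto this space have norm at most $\beta$ and are $\alpha/2$-separated. Therefore $H/8\le2mJru$.

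Since $u\ge1$, $\lambda\ge\max\{1,g\}$ and $f_s\le1/g$,

$$Jr\le(10+27f_s)(1+u/\lambda)\le10+64u/g.$$

Thus $H\le160mu+1024mu^2/g$. One of the two terms is at least $H/2$, which gives $u\ge\Lambda/320$.

*Part 2.* We may assume $WT_p>6N$. There are $n_0\ge WT_p/3$ positive multiples of $f_p$ below $W/2$. Define $X_T$ as above, with centers $\pm lf_p$ and with $\phi$ the normalized indicator of a very short symmetric interval. By (3), $Y_i$ is on $\mathcal F_s$ a combination of the functions $\phi(f-kf_p)$ with $|k|f_p\le f_s/2$, and its coefficients are conjugate symmetric. The outputs therefore lie in a real space of dimension at most $m+RT_p$. They are $\alpha$-separated, so $|\mathcal T|\le(3\kappa)^{m+RT_p}$.

*Part 3.* Choose $a\in(f_c/2,W/2)$ with $a\ne f_c$. Let $w\ne0$ be a real Schwartz function with spectrum in $[-\delta,\delta]$, and put

$$v(t)=w(t)\big[\cos2\pi at-\cos2\pi(a-f_c)t\big].$$

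For small $\delta$, both $v$ and its derivative $v'$ are differences of model signals. Half of the energy of $v$ lies near $\pm a$, so $\|v'\|\ge\sqrt2\pi(a-\delta)\|v\|$. Since $v$ vanishes on $\mathbb Z/f_c$, we have $(p_iv)'=p_iv'$. Hence

$$\alpha\|v'\|\le\|\Phi v'\|\le\pi f_s\|\Phi v\|\le\pi f_s\beta\|v\|.$$

Let $\delta\to0$ and then $a\to W/2$. ∎

The next theorem matches Part 1.

*Theorem 2 (Sufficient conditions):* Let $0<\varepsilon\le1$ and $\chi=10\log(3N)$. There are an absolute constant $C$, and constants $C_1,W_0$ depending only on $N$ and $\varepsilon$, with the following property. Suppose that $m\ge1$ and

1. $W\ge W_0$, $\;mf_s\ge(1+\varepsilon)2NB$ and $f_s\le HB$;
2. $f_p=f_s/q$, where $q$ is the smallest odd integer not less than
$$Q=\max\Big\{\frac{6f_s}{\varepsilon B},\sqrt{\frac{H}{\chi mg}}\Big\};$$
3. $M=M_{\min}+q-1$, and the signs $\sigma_{is}$ are independent and uniform.

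Then, with probability at least $1-2e^{-mq}$,

$$\log\kappa\le C\varepsilon^{-1}\sqrt{\log N}\,\Lambda+C_1.$$

The proof is given in Section IV. The clock rate of this design is at most $f_{\rm NYQ}+2f_s$. By Theorem 1, any clock below $f_{\rm NYQ}$ already forces $\kappa\ge f_{\rm NYQ}/(\sqrt2f_s)$. If only uniqueness is required, however, a much simpler system is enough.

*Theorem 3 (Uniqueness from a square wave):* Let $m=1$, $f_s=2NB$, $f_p=B/2$ and $p_1(t)=\operatorname{sign}\sin(2\pi f_pt)$, so that $M=2$. Then the samples determine every $x\in\mathcal M$, and $\kappa\le\pi N(2W)^{4N-1}$.

*Proof:* The Fourier coefficients of $p_1$ are $2/(j\pi l)$ for odd $l$ and zero for even $l$. Let $X$ be the spectrum of a difference of two model signals. For $f\in(0,f_p)$, the samples provide (3) for $-2N\le k<2N$. These equations split into two systems of $2N$ equations each. Odd $k$ involve only even $l$, and even $k$ involve only odd $l$.

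For almost every $f$, a band contains at most one point $f+lf_p$ of each parity of $l$. Each system therefore has $s\le2N$ nonzero unknowns. Any $s$ of its equations have the matrix $2/(j\pi)$ times the Cauchy matrix $[1/(k-l)]$.

A Cauchy matrix is invertible. By the classical formula, each entry of its inverse is, up to sign, a product of $2s-1$ differences $k-l$ divided by a product of differences $k-k'$ and $l-l'$. The denominator is a nonzero integer, and $|k-l|\le2N+W\le2W$. So the inverse has norm at most $2N(2W)^{4N-1}$. Integrating over $f$ gives $1/\alpha\le\pi N(2W)^{4N-1}$. Finally $\beta\le1$, because $|p_1|=1$. ∎

The same proof applies with $f_p=B$ and $f_s=4NB$. Thus the necessity of $M\ge M_{\min}$ in [1, Theorem 1] does not extend to $f_s>f_p$, although this extension is asserted there. For $f_s>f_p$ the spectrum slices used in that argument overlap, so they cannot be prescribed independently.

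### C. Trading channels for rate and stability

Theorems 1 and 2 imply (2). For the lower bound, note that lowering the rate cannot decrease $\Lambda$. For the upper bound, take $f_s=\min\{R/m,HB\}$. If $f_s=HB$, the rate condition holds for large $W$, and the resulting design has $\Lambda\le1$.

Table I lists some cases. In particular, for fixed $N$ and $\varepsilon$, the condition number can remain bounded if and only if $m+R/B$ is at least of order $\log W$.

**Table I.** Optimal conditioning for fixed $N,\varepsilon$ and $R\ge(1+\varepsilon)2NB$.

| Resources | Order of $1+\log\kappa^*$ |
|---|---|
| $m$ and $R/B$ fixed | $\sqrt{\log W}$ |
| $m=1$, $\;R/B\le\log W$ | $\sqrt{(B/R)\log W}$ |
| $R/B$ fixed, $\;2\le m\le\log W/\log\log W$ | $\sqrt{(\log W)(\log m)/m}$ |
| $R/B$ fixed, $\;\log W/\log\log W\le m\le\log W$ | $(\log W)/m$ |
| $m+R/B\ge\log W$ | $1$ |

Fix $m$ and $R/B$. Every design with $f_s\ge f_p\ge B$, as in [1], has $\kappa\ge cW^{c'}$ for some $c,c'>0$, by Part 2 of Theorem 1. Theorem 2 avoids this loss by taking $BT_p$ of order $\sqrt{\log W}$. Part 2 also shows that, among designs with $f_p\le f_s$, no period of smaller order attains the first row of the table.

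## IV. Analysis of the Sign Patterns

We now prove Theorem 2. We take $B=1$. Constants implied by $O(\cdot)$ depend only on $N$ and $\varepsilon$.

### A. Reduction to a finite problem

Put

$$\tau=T_p=q/f_s,\quad n=mq=R\tau,\quad K=2N,\quad b=\lfloor\tau\rfloor+2,\quad d=Kb,\quad\Delta=\chi(q-1)g.$$

Since $\tau\ge6/\varepsilon$, we have $b\le(1+\varepsilon/3)\tau$, and hence $d\le(1-\varepsilon/3)n$. The choice of $q$ gives

$$H/n\le\sqrt\chi\,\Lambda,\qquad\Delta\le12\chi/\varepsilon+2\sqrt\chi\,\Lambda.\tag{5}$$

The first bound follows from $q\ge\max\{1,Q\}$. For the second, $\Delta=0$ if $Q\le1$, and otherwise $q-1<2Q$. If $Q=6f_s/\varepsilon$, use $f_sg\le1$. If $Q=\sqrt{H/(\chi mg)}>1$, then $\Lambda=\sqrt{Hg/m}$, and the bound follows again.

From $1/(1+f_s)\le g\le1/f_s$ and $f_s\le H$ we also get

$$\Lambda\le\sqrt{H/R}\le\sqrt{\log W},\qquad q\le7H/\varepsilon.\tag{6}$$

Let $\Theta=W^{1/5}$. As $M/d\ge W/(3N)$, a large enough $W_0$ ensures

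$$M\ge40\,dq^2\Theta^4.\tag{7}$$

**Supports.** A *run* is a set of $b$ consecutive integers. Let $\mathcal S$ be the family of nonempty sets $S=-S\subset\{-L_0,\dots,L_0\}$ that can be covered by $K$ runs. Since $M_{\min}\le2W\tau$ and $K\log(e\tau)\le K\tau\le n$,

$$|\mathcal S|\le\binom{M_{\min}}K2^d\le e^{2H+2n}.\tag{8}$$

Let $V_S$ be the space of real trigonometric polynomials with frequencies in $S$. Its dimension is $|S|\le d$.

For a difference of two model signals, all the polynomials $\xi_f$ have their frequencies in one set $S\in\mathcal S$. The operator $A$ is real, so its norm bounds on $V_S$ extend to the complex span of $V_S$. By (4), it suffices to bound $A$ from above and below on every $V_S$.

**Discretization.** Let $t_1,\dots,t_M$ be the midpoints of the $M$ sign intervals on $\mathbb R/\mathbb Z$. Let $\mathbf e(t)\in\mathbb R^q$ list the real orthonormal trigonometric basis of the range of $\Pi$, so that $\|\mathbf e(t)\|^2=q$. Define

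$$G\xi=\Big(M^{-1/2}\sum_s\sigma_{is}\,\xi(t_s)\,\mathbf e(t_s)\Big)_{i\le m}\in\mathbb R^n.$$

For $\xi\in V_S$, let $\bar\xi\in V_S$ be its moving average over a centered window of length $1/M$. Then

$$\tfrac2\pi\|\xi\|\le\|\bar\xi\|\le\|\xi\|,\qquad\|\sqrt M\,A\xi-G\bar\xi\|\le2\sqrt{nq/M}\,\|\xi\|.\tag{9}$$

The first statement holds because all frequencies are below $M/2$ in absolute value. For the second, test one channel against a unit-norm $\psi$ in the range of $\Pi$, and replace $\psi$ by $\psi(t_s)$ on each sign interval. This turns $\sqrt MA\xi$ into $G\bar\xi$, and it changes $\psi$ in $L_2$ by at most $\|\psi'\|/(2M)\le2q/M$.

For any real $\psi$ in the range of $\Pi$, the product $\xi\psi$ has degree at most $(M-1)/2$. Also $\|\xi\|_\infty^2\le d\|\xi\|^2$ and $\|\psi\|_\infty^2\le q\|\psi\|^2$. Hence

$$\frac1M\sum_s\xi(t_s)^2\psi(t_s)^2=\|\xi\psi\|^2\le\mu\|\xi\|^2\|\psi\|^2,\qquad\mu=\min\{d,q\}.\tag{10}$$

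### B. Toeplitz determinants

Write $z=e^{j2\pi t}$. Let $\Gamma_\xi$ be the Gram matrix of $\xi,z\xi,\dots,z^{q-1}\xi$, and define

$$\Psi(\xi)=\frac1{2q}\log\det(I+\Gamma_\xi).$$

We will show that $G\xi$ is unlikely to be small when $\Psi(\xi)$ is large. First we relate $\Psi(\xi)$ to the size of $\xi$.

For a weight $w\ge0$, the Gram determinant of $1,\dots,z^{q-1}$ in $L_2(w)$ equals

$$\prod_{r=0}^{q-1}\ \min_{\psi\text{ monic},\ \deg\psi=r}\int w|\psi|^2.\tag{11}$$

Monic polynomials satisfy $\int\log|\psi|\ge0$. Jensen's inequality with $w=1+|\xi|^2$ therefore gives Szegő's bound

$$\Psi(\xi)\ge\frac12\int_0^1\log(1+|\xi(t)|^2)\,dt.\tag{12}$$

Split $S$ into *clusters* wherever two consecutive elements differ by at least $q$. The convex hull of a cluster is covered by the $K$ runs, each extended by $q$. It thus contains at most $D=K(b+q)$ integers. Let $\xi_c$ be the part of $\xi$ with frequencies in the cluster $c$. If $\deg\psi<q$, the products $\xi_c\psi$ have disjoint spectra. Consequently

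$$\|\xi\psi\|^2=\sum_c\|\xi_c\psi\|^2,\qquad\Gamma_\xi=\sum_c\Gamma_{\xi_c}.\tag{13}$$

*Lemma 1:* Let $S\in\mathcal S$ and $\xi\in V_S$.

(a) If $f_s\le2$, then $\log\|\xi\|\le\Psi(\xi)+\Delta$.

(b) If a cluster $c$ is covered by $k$ runs, then for every integer $a\ge1$,
$$\log\|\xi_c\|\le a(\Psi(\xi)+1)+k(b/a+1).$$

*Proof:* (a) The case $q=1$ is immediate. Let $q\ge3$, and let $\psi$ be monic of degree less than $q$. Up to a power of $z$, each $\xi_c$ is a polynomial of degree at most $D$. In both polynomials, replace every factor $z-z_0$ with $|z_0|<1$ by $1-\bar z_0z$. The moduli on the circle do not change, and now $|\psi(0)|\ge1$.

For $|z|=1$, $|z_0|\ge1$ and $0<\rho<1$,

$$|\rho z-z_0|\ge\tfrac{1+\rho}2|z-z_0|,\qquad|\rho z-z_0|\ge(1-\rho)|z_0|.$$

Apply the first inequality to the zeros of $\xi_c$ and the second to those of $\psi$. The mean square of a polynomial on a circle increases with the radius, so

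$$\|\xi_c\psi\|\ge\big(\tfrac{1+\rho}2\big)^D(1-\rho)^{q-1}\|\xi_c\|.$$

Take $\rho=D/(D+q)$. The negative logarithm of the factor on the right is at most

$$\frac{Dq}{D+q}+(q-1)\log\Big(1+\frac Dq\Big)\le3(q-1)\log\Big(1+\frac Dq\Big)\le\Delta.$$

The last step uses $1+D/q\le3N(1+1/f_s)$ and $g\ge\log(3/2)$. Now (13) and (11) give $\det\Gamma_\xi\ge(e^{-\Delta}\|\xi\|)^{2q}$, which proves (a).

(b) Split $\xi_c$ according to the residues of its frequencies modulo $a$. One part $\zeta$ has $\|\zeta\|\ge\|\xi_c\|/\sqrt a$, and it has $s\le k\lceil b/a\rceil$ terms. It is an average of the translates $\xi_c(t+r/a)$, $0\le r<a$, with unimodular weights. By (12) and (13),

$$\int\log|\zeta|\le a\int\log_+|\xi_c|\le a\Psi(\xi_c)\le a\Psi(\xi).$$

Dobrowolski and Smyth [4] proved that every coefficient of a polynomial with $s\ge2$ terms has modulus at most $2^{s-2}\exp\int\log|\zeta|$. It follows that $\log\|\zeta\|\le s+\int\log|\zeta|$, and this also holds for $s=1$. Combining the estimates proves (b). ∎

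### C. Probability estimates

*Lemma 2:* If $\xi\in V_S$ and $\|\xi\|\le2\Theta$, then $\mathbb E\,e^{-\|G\xi\|^2/2}\le2^me^{-n\Psi(\xi)}$.

*Proof:* Assume $\xi\ne0$. Let $Z\in\mathbb R^q$ be one channel of $G\xi$, and let $\omega$ be an independent standard Gaussian vector. Then

$$\mathbb E\,e^{-\|Z\|^2/2}=\mathbb E\,e^{j\langle Z,\omega\rangle}=\mathbb E\prod_s\cos\theta_s,\qquad\theta_s=M^{-1/2}\xi(t_s)\langle\mathbf e(t_s),\omega\rangle.$$

By (10), $\sum_s\theta_s^2$ is a quadratic form in $\omega$ with the same eigenvalues as $\Gamma_\xi$. If $\|\omega\|^2\le M/(dq\|\xi\|^2)$, then every $|\theta_s|\le1$, and so $0\le\cos\theta_s\le e^{-\theta_s^2/2}$. We bound the probability of the complementary event using $\mathbb Ee^{\|\omega\|^2/4}=2^{q/2}$, and obtain

$$\mathbb E\,e^{-\|Z\|^2/2}\le\det(I+\Gamma_\xi)^{-1/2}+2^{q/2}e^{-M/(4dq\|\xi\|^2)}.$$

By (7), the last term is at most $(2e^{-1-\|\xi\|^2})^{q/2}\le(1+\|\xi\|^2)^{-q/2}$. Since $\operatorname{tr}\Gamma_\xi=q\|\xi\|^2$, the arithmetic–geometric mean inequality bounds this by the first term. Multiply over the $m$ independent channels. ∎

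Define

$$\gamma=8\sqrt{\mu(1+H/n)},\qquad\|\xi\|_*=\max\{\|G\xi\|/\sqrt n,\ \|\xi\|/\Theta\}.$$

*Lemma 3:* Let $h:\mathcal S\to[0,\infty)$ satisfy $\sum_Se^{-h(S)}\le1$. With probability at least $1-2e^{-n}$, the following hold for all $S\in\mathcal S$ and $\xi\in V_S$:

(a) $\|G\xi\|\le\gamma\sqrt n\,\|\xi\|$;

(b) if $\|\xi\|_*\le1$, then
$$\Psi(\xi)\le\Psi_S:=1+\frac6\varepsilon\Big(\frac{h(S)}n+\log\frac{500\gamma}\varepsilon\Big).$$

*Proof:* For unit vectors $\xi\in V_S$ and $v\in\mathbb R^n$, the number $\langle G\xi,v\rangle$ is a weighted sum of independent signs. By (10), its variance is at most $\mu$. By Hoeffding's inequality, it exceeds $\gamma\sqrt n/2$ with probability at most $e^{-8(n+H)}$. Take $1/4$-nets of the two unit spheres, with at most $9^{d+n}$ pairs of points. The norm of $G$ on $V_S$ is at most twice the maximum over these pairs. By (8), statement (a) fails with probability at most $e^{-n}$.

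For (b), fix $S$ and put $\nu=|S|$. Let $F(x)=(1+x^2)^{-(1+\varepsilon/6)/2}$, so that $\int_{\mathbb R}F\le14/\varepsilon$. We first show that

$$\int_{V_S}\exp\Big(\nu\int_0^1\log F(\xi(t))\,dt\Big)d\xi\le\frac{(14/\varepsilon)^\nu}{\sqrt{\nu!}}.\tag{14}$$

Let $u_1,\dots,u_\nu$ be the real orthonormal trigonometric basis of $V_S$. Draw points $s_1,\dots,s_\nu$ with joint density $\mathcal D^2/\nu!$, where $\mathcal D=\det[u_k(s_l)]$. Each point has density $\nu^{-1}\sum_ku_k^2=1$. By Jensen's inequality, the integrand in (14) is at most $\mathbb E\prod_lF(\xi(s_l))$. Changing variables to the values $\xi(s_l)$ bounds the integral by $(\int F)^\nu\,\mathbb E|\mathcal D|^{-1}$. By Cauchy–Schwarz, $\mathbb E|\mathcal D|^{-1}=\int|\mathcal D|/\nu!\le1/\sqrt{\nu!}$. This proves (14).

Now let

$$\Omega_S=\{\xi\in V_S:\|\xi\|\le2\Theta,\ \Psi(\xi)\ge\Psi_S-1\},\qquad I_S=\int_{\Omega_S}e^{-\|G\xi\|^2/2}d\xi.$$

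Let $v_0\ge(2/(\gamma\sqrt\nu))^\nu$ be the volume of a ball of radius $1/\gamma$ in $V_S$. Since $\nu\le(1-\varepsilon/3)n$, we have $n\ge(1+\varepsilon/6)\nu+\varepsilon n/6$. Lemma 2, (12) and (14) therefore give

$$\mathbb E\,I_S\le2^me^{-\varepsilon n(\Psi_S-1)/6}\,\frac{(14/\varepsilon)^\nu}{\sqrt{\nu!}}\le v_0\Big(\frac{24\gamma}\varepsilon\Big)^ne^{-\varepsilon n(\Psi_S-1)/6}\le v_0e^{-3n-h(S)}.$$

Suppose that (a) holds and some $\xi\in V_S$ violates (b). Let $\zeta\in V_S$ with $\|\zeta\|\le1/\gamma$. By (10), $\Gamma_\zeta\preceq I$, and so

$$I+\Gamma_\xi\preceq I+2\Gamma_{\xi+\zeta}+2\Gamma_\zeta\preceq3(I+\Gamma_{\xi+\zeta}).$$

Thus $\xi+\zeta\in\Omega_S$, and $\|G(\xi+\zeta)\|\le2\sqrt n$. It follows that $I_S\ge v_0e^{-2n}$. By Markov's inequality this has probability at most $e^{-n-h(S)}$. Summing over $S$ finishes the proof. ∎

### D. Completion of the proof

We will choose $h$ so that, on the event of Lemma 3, all $S\in\mathcal S$ and $\xi\in V_S$ satisfy

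$$\|\xi\|\le e^u\|\xi\|_*,\qquad\text{with}\quad u+\log\gamma\le C\varepsilon^{-1}\sqrt\chi\,\Lambda+O(1).\tag{15}$$

**Slow channels, $f_s\le2$.** By (8), we may take $h=2H+2n$. Lemmas 1(a) and 3(b) give the first inequality of (15) with $u=\Psi_S+\Delta$. Since $\log q\le q-1\le\Delta$, we have $\log\gamma\le3+\Delta+H/n$. The second inequality now follows from (5).

**Fast channels, $f_s>2$.** Lemma 1(b) is weaker for large clusters. However, there can only be few large clusters, so there are fewer ways to place them. We use this by treating the clusters in order of size.

In this case $f_sg\ge2/3$. The definitions of $\Lambda$ and $q$ give

$$\sqrt{H/R}\le\max\{1,2\Lambda\},\qquad\tau\le1+\max\{6/\varepsilon,\sqrt{H/R}\}.\tag{16}$$

Hence $b=O(1+\Lambda)$. Using $\mu\le d$ and (5), also $\log\gamma=O(\log(2+\Lambda))$.

Because $q>2\tau\ge b$, a run meets at most one cluster. If $k_c$ is the least number of runs covering the cluster $c$, then $\sum_ck_c\le K$.

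To specify a set with $J$ clusters, choose the first element of each cluster, then the starting points of the $K$ runs, and then a subset of their union. The runs may be taken to start inside the clusters, which leaves at most $JD\le2K^2q$ choices for each. The number of such sets is thus at most $(2W\tau)^J(2K^2q)^K2^d$. We have $K\tau\le n$, $q\le n$, $J\le K\le n/6$ and $K\log n\le K\log K+n$. The count is therefore at most $K^{-1}\exp(JH/N+n(4+\log K))$, and we may take

$$h(S)=J(S)H/N+n(4+\log K),$$

where $J(S)$ is the number of clusters of $S$.

Fix $S$ and $\xi\in V_S$, and let $r_*=\lfloor\log_2K\rfloor$. For $r\ge0$, let $S_r$ be the union of the clusters with $k_c\ge2^r$. Let $J_r$ be their number, and let $\xi^{(r)}$ be the part of $\xi$ on $S_r$. Then

$$\xi^{(0)}=\xi,\qquad\xi^{(r_*+1)}=0,\qquad\sum_r2^rJ_r\le2K.\tag{17}$$

Each nonempty $S_r$ is symmetric, belongs to $\mathcal S$, and has exactly these $J_r$ clusters. Moreover

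$$\Psi_{S_r}+1\le P_r:=\frac{6J_rH}{\varepsilon Nn}+E,\qquad\text{where }1\le E=O(\log(2+\Lambda)).$$

If $\xi^{(r)}\ne0$, apply Lemma 3(b) to $\xi^{(r)}/\|\xi^{(r)}\|_*$. For each cluster in $S_r\setminus S_{r+1}$, then apply Lemma 1(b) with $a=\lceil\sqrt{k_cb/P_r}\rceil$. Summing over these clusters gives

$$\|\xi^{(r)}-\xi^{(r+1)}\|\le Ke^{w_r}\|\xi^{(r)}\|_*,\qquad w_r=2\sqrt{2^{r+1}bP_r}+P_r+K.$$

By Lemma 3(a), $\|\cdot\|_*\le\gamma\|\cdot\|$ on $V_S$. Hence $\|\xi^{(r+1)}\|_*\le2\gamma Ke^{w_r}\|\xi^{(r)}\|_*$. Iterating and adding up the pieces, we find

$$\|\xi\|\le\|\xi\|_*\prod_{r=0}^{r_*}2\gamma Ke^{w_r}.$$

By Cauchy–Schwarz, (17) and $b/n\le4/(3R)$, the logarithm of the product is at most

$$u:=16\sqrt{\frac{(r_*+1)H}{\varepsilon R}}+\frac{24H}{\varepsilon n}+O\Big(\sqrt{(1+\Lambda)\log(2+\Lambda)}\Big).$$

The last term is at most $\Lambda+O(1)$. Together with (5) and (16), this proves (15).

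**Conclusion.** By (6) and (15), $u=O(\sqrt{\log W})$. So $e^u<\Theta$ once $W_0$ is large. For $\xi\ne0$, (15) then rules out $\|\xi\|_*=\|\xi\|/\Theta$. Therefore

$$e^{-u}\|\xi\|\le\|G\xi\|/\sqrt n\le\gamma\|\xi\|.$$

By (7), $2\sqrt{q/M}\le e^{-u}/4$. Applying (9), we obtain on every $V_S$

$$\tfrac13e^{-u}\|\xi\|\le\sqrt{M/n}\,\|A\xi\|\le2\gamma\|\xi\|.$$

Hence $\kappa\le6\gamma e^u$, and Theorem 2 follows from (15). ∎

## V. Discussion

### A. Related work

The converter, the relation (3), and the options $f_s=qf_p$ and $f_p<B$ all come from [1]. Mishali and Eldar later studied the conditioning of specific binary sequences through an expected RIP [5], which is an average-case criterion. Lexa, Davies and Thompson [6] observed numerically that reconstruction can be very sensitive to the number of channels. Bound (2) describes this dependence in the worst case.

Lim and Franceschetti [7] proved that general linear measurements allow robust blind recovery at any rate above twice the occupied bandwidth. Chen, Goldsmith and Eldar [8] studied the minimax capacity loss of universal samplers. Xiao and Wang [9] recently proposed a two-stage converter aimed at the minimal rate. To our knowledge, these works do not determine the optimal conditioning under a limit on the number of channels.

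RIP bounds for unions of subspaces [10], for multiband dictionaries [11] and for the random demodulator [12] specify enough measurements for the sampling map to be nearly isometric. By Theorem 1, no converter is nearly isometric when $m+R/B$ is much smaller than $H$. This is the main regime of Theorem 2.

Several of our tools are borrowed. The packing and net arguments are standard in compressed sensing [3]. The comparison of circles in Lemma 1(a) is Rivlin's inequality. The splitting into residue classes in Lemma 1(b) is in the spirit of Nazarov's periodization method [13]. Inequality (14) is a non-sharp continuous form of the geometric Brascamp–Lieb inequality of Ball and Barthe.

### B. Concluding remarks

Uniqueness at the minimal rate costs very little: one channel and a slow square wave. Stability is governed by $\Lambda$. A bounded condition number requires a logarithmic investment in either channels or rate. Without it the condition number must grow, but it can grow more slowly than any power of the Nyquist rate.

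Some questions remain open. The coefficients of $\Lambda$ in (2) differ by a factor of order $\varepsilon^{-1}\sqrt{\log N}$. For a single channel at rate exactly $2NB$, our bounds leave a gap between $\exp(c\sqrt{\log W})$ and a power of $W$. Finally, the results concern the sampling map with ideal filters. The constants are not optimized, and we make no claim about fast recovery algorithms.
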